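# The Convergence of the BFGS Algorithm at Non-isolated Minima

Claude

*Autonomous unpublished manuscript*

This paper examines the unmodified BFGS algorithm for functions that have a Lipschitz Hessian and satisfy the Polyak–Łojasiewicz inequality. Their minima need not be isolated, and they need not be convex even locally. The line search is either exact, or a Wolfe search that does not pass over higher function values. The algorithm is shown to converge whenever the product of the initial gradient norm and a condition measure of the initial matrix is small. The convergence is Q-superlinear if the searches are exact or unit steps are preferred. An example in five variables shows that the restriction on this product is sharp apart from a constant factor.

## 1. Introduction

Broyden (1970) proposed the algorithm now known as BFGS for minimizing a function $F(x)$ of $n$ variables whose gradient $f(x)$ is available. Starting from a point $x_0$ and a symmetric positive definite matrix $H_0$, it forms

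$$p_k=-H_kf_k,\qquad s_k=x_{k+1}-x_k=t_kp_k,\qquad y_k=f_{k+1}-f_k. \tag{1.1}$$

In terms of $B_k=H_k^{-1}$ the updating equation is

$$B_{k+1}=B_k-\frac{f_kf_k^T}{a_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad a_k=f_k^TH_kf_k. \tag{1.2}$$

Broyden analysed convergence for quadratic functions and made two suggestions about the general case. One was that algorithms of this type stall because $H_k$ tends to singularity. The other was that his algorithm, through its resemblance to Newton's method, might suffer when the Hessian is singular at the solution.

We examine both suggestions for a common source of singularity, a continuum of solutions. This arises in problems with a continuous symmetry and in fitting a model that has more parameters than data. The usual substitute for a positive definite Hessian is then the Polyak–Łojasiewicz inequality (Polyak, 1963),

$$0\le 2\mu\,(F(x)-F^*)\le\|f(x)\|^2, \tag{1.3}$$

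where $\mu>0$ and $F^*$ is the minimum value. It holds, for instance, near a zero of a sum of squares whose Jacobian has full row rank. If the set of solutions is curved, $F$ is not convex in any neighbourhood of a solution.

The existing theory does not cover this case. The superlinear convergence theorems of Broyden, Dennis & Moré (1973), Powell (1976) and Byrd & Nocedal (1989) require a positive definite Hessian, as do the explicit bounds of Rodomanov & Nesterov (2021) and Jin, Jiang & Mokhtari (2024). Powell's global theorem and the complexity bounds of Ding, Jin, Yang & Zhou (2026) allow singularity but require convexity. Without convexity the algorithm can fail (Dai, 2002, 2013; Mascarenhas, 2004, 2014), although those examples do not concern its behaviour close to a minimum. Under (1.3), Rebjock & Boumal (2023) obtain fast local convergence for regularized methods that use second derivatives, and observe that Newton's method itself can break down. We know of no corresponding result for the unmodified BFGS algorithm.

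To specify the line search, fix $0<c_1<\tfrac12$ and $c_1<c_2<1$, and put $\Delta_k=-f_k^Ts_k=t_ka_k$. We call a step with $t_k>0$ *admissible* if

$$F(x_{k+1})\le F(x_k)-c_1\Delta_k,\qquad y_k^Ts_k\ge(1-c_2)\Delta_k, \tag{1.4a}$$

$$F(x_k+\sigma s_k)\le F(x_k)\quad\text{for }0\le\sigma\le1. \tag{1.4b}$$

Here (1.4a) are the Wolfe conditions, and (1.4b) prevents a jump into another valley. We call a step *exact* if it ends at the first local minimum along $p_k$. If $L$ bounds the norm of the Hessian, we measure the conditioning of $H$ by

$$\kappa(H)=(L+\|H^{-1}\|)\,\|H\|. \tag{1.5}$$

Matrix norms are spectral, so $\kappa(H)$ is within a factor of two of the ordinary condition number when $\|H^{-1}\|\ge L$.

In this paper we show that, for functions with a Lipschitz Hessian satisfying (1.3) and for steps of these kinds, the algorithm converges if $\|f_0\|\kappa(H_0)$ is small. The threshold depends on the rank of the Hessian at the solutions but not on $n$. The convergence is superlinear if the steps are exact or unit steps are taken when admissible. We then construct a function of the same class on which the algorithm fails from points arbitrarily close to a solution, although $\|f_0\|\kappa(H_0)$ remains bounded.

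## 2. The Convergence Theorems

Let $F$ be continuously differentiable, and let $\Omega$ be the open ball with centre $x_0$ and radius $L/M$. We assume throughout this section that in $\Omega$

(i) the Hessian exists, has norm at most $L$, and has Lipschitz constant $M$;

(ii) inequality (1.3) holds, with $0<\mu\le L$;

(iii) the Hessian has rank at most $m$ at every *solution*, that is, at every point where $F=F^*$.

Since $M$ may be increased, the choice of radius is no restriction. We ignore the case in which some $f_k$ vanishes, since the algorithm then stops at a solution. In the lemmas and proofs we scale $x$ by $M/L$ and $F$ by $M^2/L^3$, so that $L=M=1$, and we write $r=\{2(F-F^*)\}^{1/2}$.

The main difficulty is to keep the steps away from directions tangent to the set of solutions, along which the curvature of $F$ may have either sign. We need three lemmas. The first collects facts of a familiar kind (compare Rebjock & Boumal, 2023).

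**LEMMA 1.** (a) *If $\|x-x_0\|\le\frac12$ and $\|f(x)\|<\mu/2$, then $\mu^{1/2}r\le\|f\|\le r$, and there is a solution within $\|f\|/\mu$ of $x$.*

(b) *The non-zero eigenvalues of the Hessian $A$ at a solution lie in $[\mu,1]$. If $A'$ is the Hessian at another solution, at distance $d\le\mu/2$, then $z^TA'z\le2d^2\|z\|^2/\mu$ whenever $Az=0$.*

*Proof.* The inequalities in (a) follow from (1.3) and from $F^*\le F(x-f)\le F(x)-\frac12\|f\|^2$. Along the curve of steepest descent from $x$, the quantity $r$ falls by at least $\mu^{1/2}$ per unit length. The curve therefore reaches a solution within a length $r/\mu^{1/2}\le\|f\|/\mu$.

Expanding (1.3) along an eigenvector of $A$ with eigenvalue $\alpha$ gives $\alpha^2\ge\mu\alpha\ge0$, which proves the first part of (b). Since $\|A'-A\|\le d$, it follows that $A$ and $A'$ have the same rank. Partition $A'$ according to the null space $T$ of $A$ and its orthogonal complement $N$. Then $A'_{NN}\ge\frac12\mu I$ and $\|A'_{TN}\|\le d$. Equality of the ranks forces $A'_{TT}=A'_{TN}(A'_{NN})^{-1}A'_{NT}$, and the result follows. ∎

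The second lemma is related to the compact representation of Byrd, Nocedal & Schnabel (1994).

**LEMMA 2.** *If $v_l=0$ and $v_j-v_{j+1}$ is a multiple of $s_j$ for $i\le j<l$, then*

$$B_iv_i=\sum_{j=i}^{l-1}\left(f_j\frac{f_j^Tv_j}{a_j}-y_j\frac{y_j^Tv_{j+1}}{y_j^Ts_j}\right), \tag{2.1}$$

$$v_i^TB_iv_i=\sum_{j=i}^{l-1}\left(\frac{(f_j^Tv_j)^2}{a_j}-\frac{(y_j^Tv_{j+1})^2}{y_j^Ts_j}\right). \tag{2.2}$$

*Proof.* The symmetric matrix $B_j-f_jf_j^T/a_j$ annihilates $s_j$, so it acts in the same way on $v_j$ and $v_{j+1}$. Apply (1.2) to $v_{j+1}$, as a matrix and as a quadratic form, and sum over $j$. ∎

We divide the calculation into stages. Put $\nu=c_1(1-c_2)\mu/2000$, and fix an integer $\Theta\ge4m$ with $12\Theta e^{-\nu\Theta}\le1$. Until the end of the proof of Theorem 1, the constants implied by $O(\cdot)$ and by "sufficiently small" depend only on $m,\mu,c_1,c_2$.

We say that an iterate $(x,B)$ has *bounds* $(\Lambda,\lambda)$ if $\Lambda$ is an integer, $\|B\|\le\Lambda$, $0<\lambda\le\Lambda$, and there is a solution $\bar x$ within $r/\mu$ of $x$ such that

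$$z^TBz\ge\lambda\|z\|^2\quad\text{on the null space of the Hessian at }\bar x.$$

In the next lemma the iterations are numbered from the start of the stage.

**LEMMA 3.** *Let a stage start within $\frac14$ of the centre of $\Omega$, with bounds $(\Lambda,\lambda)$, and consist of $\Theta\Lambda$ admissible or exact steps. If $\varepsilon=r_0\Lambda/\lambda$ is sufficiently small, then*

(a) *throughout the stage $\|x_k-\bar x\|=O(\varepsilon)$, $\|y_k\|^2\le2y_k^Ts_k$ and $\|s_k\|^2=O(\Lambda/\lambda)\,y_k^Ts_k$;*

(b) *$r_k\le r_0e^{-\nu k}$ for $4m\Lambda\le k\le\Theta\Lambda$;*

(c) *the last iterate has bounds $\big((1+2\Theta)\Lambda,\ (1-O(\varepsilon))\lambda\big)$.*

*Proof.* Let $A$ be the Hessian at $\bar x$, with null space $T$ and range $N$. Put $K=\Lambda/\lambda$ and introduce new variables $z$ by

$$x=\bar x+K^{1/2}z_T+z_N.$$

The algorithm is invariant under this change, and $A$, $a_k$, $t_k$, $\Delta_k$ and $y_k^Ts_k$ are unaltered. We work in the new variables, using single bars for norms there and double bars for norms in the original variables. Thus $|s|\le\|s\|\le K^{1/2}|s|$ and $|f_N|\le\|f\|\le|f|$. Initially $B_{TT}\ge\Lambda I$ and $B_{NN}\le\Lambda I$. The proof has four parts.

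(1) *The function is nearly quadratic.* Let $R=1000\Theta r_0/\mu$. If $|z|\le R$ then $\|x-\bar x\|\le K^{1/2}R=O(\varepsilon)$ and $\|f\|\le R+\frac12KR^2\le2R$. There is therefore a solution within $2R/\mu$ of $x$, and its distance from $\bar x$ is $O(K^{1/2}R)$.

By Lemma 1(b), the $TT$ block of the original Hessian at $x$ is $O(R+KR^2)=O(R)$. Its other blocks differ from those of $A$ by at most $K^{1/2}R$. Hence, in the new variables,

$$\nabla^2F=A+O(\varepsilon)\quad\text{for }|z|\le R. \tag{2.3}$$

Suppose now that $|z|\le R/2$ and $r\le r_0$. Integrating (2.3), first from a solution within $\|f\|/\mu\le r_0/\mu$ of the point and then from $\bar x$, we obtain

$$|f_T|=O(\varepsilon)|f_N|,\qquad |f|^2\le2|f_N|^2\le2r_0^2,\qquad |z_N|\le2r_0/\mu. \tag{2.4}$$

(2) *The steps stay away from $T$.* We prove by induction on $k\le\Theta\Lambda$ that

$$|z_j|\le R/4\quad(j\le k),\qquad |s_j|^2\le25\Theta\,|s_{j,N}|^2\quad(j<k). \tag{2.5}$$

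This is true for $k=0$. We first record some consequences, which remain valid if $R/4$ is replaced by $R/2$. By (2.3), for $j<k$ we have $y_j^Ts_j=(1+O(\varepsilon))s_j^TAs_j$ and

$$|y_j|^2\le2y_j^Ts_j,\qquad |y_{j,T}|^2=O(\varepsilon^2)\,y_j^Ts_j,\qquad |s_j|^2=O(1)\,y_j^Ts_j. \tag{2.6}$$

Also

$$F(x_{j+1})-F(x_j)=-\Delta_j+(\tfrac12+O(\varepsilon))\,y_j^Ts_j.$$

Thus $y_j^Ts_j\le3\Delta_j$, and an exact step is admissible.

Equation (1.2) gives $\|B_k\|\le\Lambda+2k\le3\Theta\Lambda$. Taking the trace of its $NN$ block, in the manner of Powell (1976), gives

$$\sum_{j<k}|f_j|^2/a_j\le2m\Lambda+4k. \tag{2.7}$$

Its $TT$ block, with (2.4) and (2.7), gives

$$B_{k,TT}\ge(1-O(\varepsilon^2))\Lambda I\ge\tfrac12\Lambda I. \tag{2.8}$$

Now assume (2.5) for some $k<\Theta\Lambda$. Write $p=p_k$, and let $\alpha$ and $\beta$ be the lengths of $p_T$ and $p_N$ in the norm defined by $B_k$. Since $B_kp=-f_k$, we have $|f_{k,N}|\le(3\Theta\Lambda)^{1/2}(\alpha+\beta)$. By (2.8), $|p_T|\le(2/\Lambda)^{1/2}\alpha$. Therefore

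$$\alpha^2-\alpha\beta\le p_T^TB_kp\le|p_T|\,|f_{k,T}|=O(\varepsilon)\,\alpha(\alpha+\beta).$$

It follows that $\alpha\le2\beta$, whence $|p_T|^2\le24\Theta|p_N|^2$. This is the second inequality of (2.5) for $j=k$.

Along the unit vector in the direction $p$, the initial slope of $F$ is at least $-2r_0$, and the second derivative is at least $\mu/(30\Theta)$ while $|z|\le R$. At distance $R/4$ the function therefore exceeds $F(x_k)$. An admissible or exact step is shorter than this, so $|z_{k+1}|\le R/2$. The consequences recorded above now hold with $k+1$ in place of $k$.

Put $w=z_{k+1}-z_0$ and apply (2.1) to $v_j=z_{k+1}-z_j$. Since $|v_j|\le R$, inequalities (2.4), (2.6) and (2.7) yield

$$|(B_0w)_T|=O(\varepsilon)\Lambda R.$$

If $\alpha$ and $\beta$ now denote the $B_0$-norms of $w_T$ and $w_N$, then $\alpha^2-\alpha\beta\le O(\varepsilon)\Lambda^{1/2}R\alpha$. Hence $|w_T|\le|w_N|+O(\varepsilon)R$. But $|w_N|\le4r_0/\mu$ by (2.4), so

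$$|z_{k+1}|\le9r_0/\mu+O(\varepsilon)R\le R/4.$$

This completes the induction and proves (a).

(3) *Few step lengths are small.* We claim that at most $2m$ of any $4m$ consecutive steps, say $i\le j<l$, have $t_j<t_*=(1-c_2)/24$. If not, there is a set $S$ of $m+1$ such indices, no two of them adjacent.

For scalars $w_i,\dots,w_{l-1}$ put

$$v_j=w_js_j+\dots+w_{l-1}s_{l-1},\qquad \xi_j=f_j^Tv_j,$$

with $v_l=0$ and $\xi_l=0$. The map from $w$ to $(\xi_i,\dots,\xi_{l-1})$ is triangular with diagonal elements $-\Delta_j$, so it is invertible. Since $\dim N\le m$, we can choose $w\ne0$ so that $\xi$ vanishes outside $S$ and $v_{i,N}=0$.

Define vectors $b$ and $e$ by

$$b_j=w_j(y_j^Ts_j)^{1/2},\qquad e_j=y_j^Tv_{j+1}/(y_j^Ts_j)^{1/2}.$$

By (2.6) each $|v_j|$ is $O(|b|)$, and so by (2.3)

$$v_j^TAv_j-v_{j+1}^TAv_{j+1}=2b_je_j+b_j^2+O(\varepsilon)|b|^2.$$

The left-hand sides sum to zero, whence $|b|\le3|e|$.

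For $j\in S$ we have $-\xi_j=\xi_{j+1}-\xi_j=y_j^Tv_{j+1}+w_j\Delta_j$. Using $(1-c_2)\Delta_j\le y_j^Ts_j\le3\Delta_j$, and then (2.2), we find

$$\sum_{S}\frac{\xi_j^2}{\Delta_j}\le6|e|^2+\frac{2|b|^2}{1-c_2}\le\frac{|e|^2}{t_*}\le\frac1{t_*}\sum_S\frac{\xi_j^2}{a_j}=\sum_S\frac{t_j}{t_*}\,\frac{\xi_j^2}{\Delta_j}.$$

This is impossible, since $\xi\neq0$ and $t_j<t_*$ on $S$. The claim is proved.

If $k\ge4m\Lambda$, at least $k/4$ of the first $k$ steps therefore have $t_j\ge t_*$, and the sum (2.7) is at most $5k$. By (1.3), (1.4a) and Cauchy's inequality,

$$\sum_{j<k}\left(1-\frac{r_{j+1}^2}{r_j^2}\right)\ge2c_1\mu\sum_{j<k}\frac{t_ja_j}{|f_j|^2}\ge2c_1\mu t_*\frac{(k/4)^2}{5k}\ge2\nu k.$$

This proves (b).

(4) *The bounds are renewed.* Let $k=\Theta\Lambda$, and take a solution within $r_k/\mu$ of $x_k$. Its distance from $\bar x$ is $d=O(K^{1/2}r_0)$. Return to the original variables, and let $u$ be a unit null vector of the Hessian at this solution. Then $\|Au\|\le d$, so $\|u_N\|\le d/\mu$. By (2.8),

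$$(u^TB_ku)^{1/2}\ge(1-O(\varepsilon))\lambda^{1/2}-(3\Theta\Lambda)^{1/2}d/\mu=(1-O(\varepsilon))\lambda^{1/2}.$$

Together with $\|B_k\|\le\Lambda+2k$, this proves (c). ∎

**THEOREM 1.** *There are constants $\gamma>0$ and $0<q<1$, depending only on $m$, $\mu/L$, $c_1$ and $c_2$, with the following property. Suppose that* (i)–(iii) *hold, that every step is admissible or exact, and that*

$$\|f_0\|\,\kappa(H_0)\le\gamma L^2/M. \tag{2.9}$$

*Then the iterates remain in $\Omega$ and converge to a solution $x^*$, and*

$$F(x_k)-F^*\le q^k\,(F(x_0)-F^*)\quad\text{for }k\ge4m(1+\|B_0\|/L). \tag{2.10}$$

*Proof.* By Lemma 1 the initial iterate has bounds $\Lambda_0=\lceil\|B_0\|\rceil$ and $\lambda_0=1/\|H_0\|$, and $\varepsilon_0\le\gamma/\mu^{1/2}$. Apply Lemma 3 repeatedly, letting stage $i$ begin at iteration $k_i$. Parts (b) and (c) give

$$\varepsilon_{i+1}\le6\Theta e^{-\nu\Theta}\varepsilon_i\le\tfrac12\varepsilon_i.$$

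By part (a), the displacements in the successive stages sum to $O(\varepsilon_0)$. For small $\gamma$ the lemma therefore applies to every stage, and the iterates converge. Since $r_{k_i}\le r_0e^{-\nu k_i}$, the limit is a solution.

We have $\Lambda_i=\Lambda_0+2k_i$, which is at most $3k_i$ when $i\ge1$. Let $k\ge4m\Lambda_0$ belong to stage $i$. If $k-k_i\ge4m\Lambda_i$, then $r_k\le r_0e^{-\nu k}$. Otherwise $i\ge1$ and $k\le13mk_i$, so that $r_k\le r_0e^{-\nu k/(13m)}$. This proves (2.10). ∎

For the rate of convergence we use Theorem 3.2 of Byrd & Nocedal (1989). It states that if positive definite matrices $B_k$ are generated by the BFGS formula with $y_k^Ts_k>0$, and if

$$\sum_k\|y_k-Gs_k\|/\|s_k\|<\infty \tag{2.11}$$

for some symmetric positive definite $G$, then $B_k$ and $B_k^{-1}$ are bounded and $\|(B_k-G)s_k\|/\|s_k\|\to0$. A singular Hessian cannot serve as $G$, so we construct a substitute from the calculation itself.

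**THEOREM 2.** *Under the hypotheses of Theorem 1, the matrices $H_k$ and $B_k$ are bounded, the unit step is admissible for all large $k$, and the exact step length tends to one. If $t_k\to1$ then*

$$\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0.$$

*In particular this holds if all steps are exact, or if $t_k=1$ whenever that is admissible.*

*Proof.* Call a sequence *negligible* if it is bounded by a convergent geometric sequence. This property survives multiplication by powers of $k$.

The numbers $\lambda_i$ have a positive lower bound $\lambda_\infty$, because $\sum\varepsilon_i<\infty$. Thus $\varepsilon_i=O(k_ie^{-\nu k_i})$, while $k\le(1+3\Theta)k_i$ throughout stage $i\ge1$. Hence $\|x_k-x^*\|$ is negligible, as is the distance from $x^*$ to the current point $\bar x$. Lemma 3 also shows that $\|B_k\|$ and $\|s_k\|\|y_k\|/y_k^Ts_k$ are $O(k)$.

Let $A$ be the Hessian at $x^*$, and let $P$ be the orthogonal projector on its null space. Then $\|y_k-As_k\|/\|s_k\|$ is negligible. So is $\|Pf_k\|/\|f_k\|$, as we see by integrating the Hessian from a solution within $\|f_k\|/\mu$ of $x_k$. Since $\|f_k\|^2/a_k\le\|B_k\|$, equation (1.2) shows that $\|P(B_{k+1}-B_k)\|$ is negligible. Therefore $PB_k$ has a limit $C$, and $\|PB_k-C\|$ is negligible.

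Let $u$ be a unit null vector of $A$. Its component orthogonal to the null space used in the current stage is negligible. Letting $k$ tend to infinity through the values $k_i$, we obtain

$$u^TCu=\lim u^TB_ku\ge\lambda_\infty.$$

It follows that

$$G=A+C^TC$$

is positive definite. Moreover

$$Cs_k=(C-PB_k)s_k-t_kPf_k,\qquad t_k\|f_k\|\le\|B_k\|\|s_k\|,$$

so $\|Cs_k\|/\|s_k\|$ is negligible. Thus (2.11) holds. We conclude that $H_k$ and $B_k$ are bounded and that $\|(B_k-A)p_k\|=o(\|p_k\|)$.

The rest follows the argument of Dennis & Moré (1974). Uniformly for bounded $t$,

$$f(x_k+tp_k)=(1-t)f_k+o(\|f_k\|),$$

and the derivative of $F(x_k+tp_k)$ is $-(1-t+o(1))a_k$. This proves the assertions about unit and exact steps. If $t_k\to1$, it gives $\|f_{k+1}\|/\|f_k\|\to0$. Finally,

$$\|f_k\|\le\|x_k-x^*\|\le\sum_{j\ge k}\|s_j\|=O(\|f_k\|),$$

which completes the proof. ∎

*Corollary.* Let the Hessian be Lipschitz, and let (1.3) hold, near a local minimizer at which $F=F^*$. There are a neighbourhood $U$ of that point and a constant $c>0$ such that, in any calculation with admissible or exact steps, at least one of the following holds:

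(a) the iterates converge to a local minimizer, and the conclusions of Theorem 2 hold;

(b) $\kappa(H_k)>c/\|f_k\|$ whenever $x_k\in U$.

In particular, for each $H_0$, alternative (a) holds from all sufficiently close starting points.

*Proof.* Take $m=n$, and increase $M$ until (i) and (ii) hold within $2L/M$ of the minimizer. Let $U$ be the concentric ball of radius $L/M$, and put $c=\gamma L^2/M$. Apply the theorems from any iterate that violates (b). ∎

## 3. An Example of Failure

Near a minimum with positive definite Hessian, Powell's theorem gives convergence for every $H_0$. We now show that this is false under (1.3), and that (2.9) has the correct order.

We start from the example of Mascarenhas (2004), whose iterates approach the vertices of a regular octagon. The octagon and the device in the next lemma are his. We deform the example so that one component of the gradient is proportional to the square root of the function. This allows it to be placed inside a sum of two squares, and then shrunk towards the set of solutions.

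**LEMMA 4.** *Let $g_k,s_k\in\mathbb R^3$, with $g_0,g_1,g_2$ linearly independent, satisfy*

$$g_{k+3}=\rho_k(g_{k+1}-g_k),\qquad g_{k+1}^Ts_k=g_{k+2}^Ts_k=0,\qquad\Delta_k=-g_k^Ts_k>0,$$

*where $\rho_k\ne0$. Choose any positive $a_0,a_1,a_2$, and put $a_{k+3}=\rho_k^2\Delta_k$. Then the matrices*

$$B_k=\sum_{j=k}^{k+2}g_jg_j^T/a_j$$

*are positive definite and satisfy* (1.1) *and* (1.2)*, with gradients $g_k$ and positive step lengths.*

*Proof.* The recurrence preserves the independence of three consecutive gradients. We have $B_ks_k=-(\Delta_k/a_k)g_k$, so that $t_k=\Delta_k/a_k$ and $g_k^TH_kg_k=a_k$. Finally $y_k^Ts_k=\Delta_k$, so the last term of (1.2) is $g_{k+3}g_{k+3}^T/a_{k+3}$. ∎

We write points of $\mathbb R^3$ as $\xi=(u,w)$, with $u$ complex and $w$ real, and put $\langle u,u'\rangle=\operatorname{Re}(\bar uu')$. Let

$$\theta=2^{-1/2},\qquad\omega=e^{i\pi/4},\qquad\zeta=\theta\omega=\tfrac12(1+i),\qquad J(u,w)=(\omega u,-w),$$

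$$\alpha(\tau)=1+\delta(\tau+\tau^2),\qquad V(\tau)=\alpha(\tau)^2/(2\delta).$$

**LEMMA 5.** *For small $\delta>0$ there are curves*

$$\xi(\tau)=(U(\tau),\tau Y(\tau)),\qquad g(\tau)=(\tau\Gamma(\tau),\alpha(\tau)),$$

*analytic for $|\tau|<1$, with $U(0)\ne0$ and $Y(0)=\Gamma(0)=1$, such that the following statements hold for $s(\tau)=J\xi(\theta\tau)-\xi(\tau)$.*

(a) *$J^3g(\theta^3\tau)$ is a positive multiple of $Jg(\theta\tau)-g(\tau)$.*

(b) *$s(\tau)$ is orthogonal to $Jg(\theta\tau)$ and to $J^2g(\theta^2\tau)$, and $\Delta(\tau)=-g^Ts=5(1+\theta)\tau+O(\tau^2)$.*

(c) *$g^T\xi'=V'$.*

(d) *For every real $\sigma$, the vectors $s(0)$ and $\xi'(0)+\sigma s'(0)$ are linearly independent.*

*Proof.* Let $\mathcal A_0$ and $\mathcal A_1$ be the Banach algebras of power series $\sum b_j\tau^j$ with norms $\sum|b_j|$ and $\sum(j+1)|b_j|$. We solve three linear problems in them, each by perturbation from $\delta=0$.

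Statement (a) holds if

$$\Gamma(\tau)-\zeta\Gamma(\theta\tau)+\frac{\alpha(\tau)+\alpha(\theta\tau)}{\alpha(\theta^3\tau)}\,\zeta^3\,\Gamma(\theta^3\tau)=0. \tag{3.1}$$

When $\delta=0$, the operator on the left multiplies $\tau^j$ by $1-\zeta\theta^j+2(\zeta\theta^j)^3$. This vanishes for $j=0$ and has modulus at least $\frac14$ for $j\ge1$. For small $\delta$ the operator is therefore invertible on the series in $\mathcal A_1$ without constant term. It maps the constant $1$ to such a series, of norm $O(\delta)$. Hence (3.1) has a solution $\Gamma=1+O(\delta)$ with $\Gamma(0)=1$.

Next define $W\in\mathcal A_1$ by the two real equations

$$\langle\zeta\Gamma(\theta\tau),W\rangle=-\alpha(\theta\tau),\qquad\langle\zeta^2\Gamma(\theta^2\tau),W\rangle=\alpha(\theta^2\tau). \tag{3.2}$$

When $\delta=0$, or when $\tau=0$, their unique solution is $-4+2i$. Thus $W=-4+2i+O(\delta)$.

For any real $Y\in\mathcal A_1$, define $U\in\mathcal A_1$ by

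$$\omega U(\theta\tau)-U(\tau)=\{Y(\tau)+\theta Y(\theta\tau)\}\,W(\tau). \tag{3.3}$$

This amounts to dividing the $j$th coefficient by $\omega\theta^j-1$, which is bounded away from zero. Then

$$s(\tau)=\{Y(\tau)+\theta Y(\theta\tau)\}\,(W(\tau),-\tau),$$

and (3.2) gives the orthogonality in (b).

It remains to choose $Y$ to satisfy (c), that is,

$$\langle\Gamma,\tau U'\rangle+\alpha\,(\tau Y)'=\alpha\,(1+2\tau). \tag{3.4}$$

The left-hand side is a bounded linear map of $Y$ from real $\mathcal A_1$ to real $\mathcal A_0$, and depends continuously on $\delta$ in norm. When $\delta=0$ it multiplies $\tau^j$ by

$$j+1+j(1+\theta^{j+1})\,\frac{4-2^{1/2}\theta^j}{|1-\omega\theta^j|^2}\ \ge\ j+1.$$

It is therefore invertible for small $\delta$. Putting $\tau=0$ in (3.4) gives $Y(0)=1$. From this follow $U(0)\neq0$ and the expansion of $\Delta$ in (b).

To prove (d), note that the $w$ component of $s(0)$ is zero, while that of $\xi'(0)+\sigma s'(0)$ is $1-\sigma(1+\theta)$. Only $\sigma=1/(1+\theta)$ needs attention. The two $u$ components are then positive multiples of $W(0)$ and $(1+\omega)U'(0)$.

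When $\delta=0$, equation (3.4) gives $Y'(0)>0$. By (3.3), $U'(0)$ is then a positive multiple of $W(0)/(\zeta-1)$. The number $(1+\omega)/(\zeta-1)$ has argument $-5\pi/8$ and so is not real. Statement (d) follows by continuity in $\delta$. ∎

We now fix $\delta$, and put $\tau_k=\theta^k\tau_0$ and $\xi_k=J^k\xi(\tau_k)$. These points approach the vertices $J^k\xi(0)$ of a regular octagon.

**LEMMA 6.** *There is an infinitely differentiable function $\Psi$ on $\mathbb R^3$, positive near the octagon, with the following property. For every small $\tau_0>0$, the algorithm with exact steps and a suitable initial matrix generates the points $\xi_k$. The steps are admissible if $c_1\le1/30$, and*

$$\Psi(\xi_k)=V(\tau_k),\qquad\frac{\partial\Psi}{\partial w}(\xi_k)=(-1)^k\{2\delta\Psi(\xi_k)\}^{1/2}. \tag{3.5}$$

*Proof.* Consider the eight ruled surfaces

$$J^k\{\xi(\tau)+\sigma s(\tau)\},\qquad-\eta<\sigma<1+\eta,\quad|\tau|<\eta.$$

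For small $\eta$, Lemma 5(d) shows that they are embedded strips along the edges of the octagon. Non-adjacent strips are disjoint. At a vertex, the two edge directions and the tangent $J^k\xi'(0)$ are independent, since only the last has a $w$ component. Adjacent strips therefore meet transversally, and only along the curve $J^k\xi(\tau)$.

Put $d(\tau)=V(\tau)-V(\theta\tau)=(1-\theta)\tau+O(\tau^2)$. The ratio $\Delta/d$ is analytic near zero, where its value is $5(1+\theta)/(1-\theta)=29.14\ldots$. On each strip prescribe

$$\Psi=V(\theta\tau)+d(\tau)(1-\sigma)^2\exp\{(2-\Delta(\tau)/d(\tau))\sigma\}. \tag{3.6}$$

Adjacent prescriptions agree on their common curve, where both equal $V(\tau)$ at $J^k\xi(\tau)$.

These data extend smoothly. Near a vertex, choose coordinates in which the two strips are the planes $b_1=0$ and $b_2=0$. If the data on them are $\phi_1(b_2,b_3)$ and $\phi_2(b_1,b_3)$, take $\phi_1(b_2,b_3)+\phi_2(b_1,b_3)-\phi_1(0,b_3)$. Elsewhere only one strip is involved. After reducing $\eta$, a partition of unity gives $\Psi$ on $\mathbb R^3$. It equals $1/(2\delta)$ on the octagon.

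At $J^k\xi(\tau)$, the derivatives of $\Psi$ along the outgoing step, the incoming step and the curve are $-\Delta(\tau)$, $0$ and $V'(\tau)$. By Lemma 5(b) and (c), the vector $J^kg(\tau)$ has these same three inner products. It is therefore the gradient, which proves (3.5).

The gradients $g_k=J^kg(\tau_k)$ satisfy the hypotheses of Lemma 4. For the independence, note that the $u$ components of $g_1$ and $g_2$ are not parallel, and that $s_0$ is orthogonal to both vectors but not to $g_0$.

Finally, for small $\tau>0$ the function (3.6) decreases strictly on $0\le\sigma\le1$ and has a strict local minimum at $\sigma=1$. The steps are thus exact, and $d>\Delta/30$ gives their admissibility. ∎

**THEOREM 3.** *There is a function $F\ge0$ on $\mathbb R^5$, with $F(0)=0$, which has a bounded Lipschitz Hessian and satisfies* (1.3) *everywhere with $F^*=0$, and there are starting points $x_0^{(j)}\to0$ and positive definite matrices $H_0^{(j)}$, with the following properties.*

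(a) *With exact steps, each calculation has eight limit points, none of them stationary. The steps are admissible if $c_1\le1/30$. The iterates lie in a ball about the origin whose radius tends to zero as $j\to\infty$.*

(b) *The products $\|f(x_0^{(j)})\|\,\kappa(H_0^{(j)})$ are bounded.*

*If* (b) *is not required, $F$ may be taken to be infinitely differentiable.*

*Proof.* We first embed $\Psi$ in a sum of squares. Let $\phi$ be a smooth function on $\mathbb R^3$, equal to $0$ near the even vertices and to $\pi$ near the odd ones. Choose a smooth map $Q:\mathbb R^3\to\mathbb R^2$, supported in some ball $\|\xi\|<\varrho$, such that near the octagon

$$Q(\xi)=(\delta^{1/2}w,0)-(2\Psi)^{1/2}(\cos\phi,\sin\phi).$$

For $v\in\mathbb R^2$ put $\Phi(\xi,v)=\frac12\|v-Q(\xi)\|^2$. Near the octagon, $\Phi=\Psi$ on the subspace $E$ defined by $v=(\delta^{1/2}w,0)$.

Fix a small $\tau_0$. At the point of $E$ corresponding to $\xi_k$ we have

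$$\frac{\partial\Phi}{\partial v_1}=(-1)^k(2\Psi)^{1/2},\qquad\frac{\partial\Phi}{\partial v_2}=0,\qquad\frac{\partial\Phi}{\partial w}=\frac{\partial\Psi}{\partial w}-\delta^{1/2}\frac{\partial\Phi}{\partial v_1}=0,$$

the last equality being (3.5). The gradients thus annihilate the plane of the $w$ and $v_2$ axes, which is a complement of $E$. Take an initial matrix $B$ that is block diagonal for this decomposition, with the block on $E$ given by Lemma 4. Equation (1.2) changes only that block, and the algorithm applied to $\Phi$ reproduces the calculation of Lemma 6.

We now insert small copies of $\Phi$ into a convex quadratic. Let $\chi(v)$ be smooth, equal to one for $\|v\|\le1$ and to zero for $\|v\|\ge2$. Let $e$ be a unit vector in $\mathbb R^3$, let $h_j=4^{-j}$, and let $0<b_j\le h_j^2$. Define

$$Q_j(\xi,v)=b_j\,Q(\xi/h_j-2\varrho e)\,\chi(v/h_j),\qquad F=\tfrac12\Big\|v-\sum_{j\ge j_0}Q_j\Big\|^2. \tag{3.7}$$

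The supports of the $Q_j$ are disjoint. On the $j$th of them, the derivatives of order $l$ of $F-\frac12\|v\|^2$ are $O(b_jh_j^{1-l})$. The partial sums of this perturbation therefore converge uniformly with two derivatives and have uniformly bounded third derivatives. Hence $F$ has a bounded Lipschitz Hessian. If $b_j=h_j^{\,j}$, all derivatives converge and $F$ is infinitely differentiable.

For large $j_0$ we have $\|\partial Q_j/\partial v\|\le\frac12$. Consequently

$$\|f\|^2\ge\|\partial F/\partial v\|^2\ge\tfrac12F,$$

which is (1.3) with $\mu=\frac14$.

Under the substitution $\xi=h_j(2\varrho e+\tilde\xi)$, $v=b_j\tilde v$, we have $F=b_j^2\Phi(\tilde\xi,\tilde v)$ for $\|\tilde\xi\|\le\varrho$ and $\|\tilde v\|\le h_j/b_j$. For large $j$ this region contains a neighbourhood of the whole path constructed above. By the invariance of the algorithm, (a) holds with

$$B_0^{(j)}=D_jBD_j,\qquad D_j=\operatorname{diag}(b_j/h_j,\ b_j/h_j,\ b_j/h_j,\ 1,\ 1).$$

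Finally $\|B_0^{(j)}\|=O(1)$, $\|H_0^{(j)}\|=O(h_j^2/b_j^2)$ and $\|f(x_0^{(j)})\|=O(b_j)$. The choice $b_j=h_j^2$ gives (b). ∎

## 4. Discussion

The agreement between Theorems 1 and 3 has a simple geometrical interpretation. At distance $r$ from the solutions the gradient is nearly normal to them, and a matrix of condition number $\kappa$ can turn it to within an angle of about $\kappa^{-1/2}$ of the tangent space. A step may then travel a distance of about $r\kappa^{1/2}$, over which the set of solutions bends by about $r^2\kappa$. This is small compared with $r$ precisely when $r\kappa$ is small.

Part (3) of Lemma 3 is needed to reach this threshold exactly. The customary estimate of the step lengths uses $\det B_k$, and would introduce $\log\|H_0\|$. The count of small step lengths does not involve the size of $H_0$, and involves the dimension only through the rank $m$. For a zero-residual least-squares problem, $m$ is at most the number of residuals, however many parameters there are.

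The proof of Theorem 2 shows why the analogy with Newton's method is misleading here. The matrices $B_k$ agree asymptotically with the singular Hessian along the steps actually taken, but they remain uniformly positive definite.

Broyden's association of stalling with ill-conditioning, on the other hand, is borne out by the corollary. It is also visible in the example, where $f_k^TH_kf_k$ is of order $2^{-k/2}$ although $f_k$ stays away from zero. His choice of update does not altogether remove the tendency of $H_k$ to singularity. Since $a_0,a_1,a_2$ are arbitrary in Lemma 4, multiplying the initial matrix by a positive scalar does not cure the failure either.

Dixon (1972) proved that, with exact steps, the BFGS and Davidon–Fletcher–Powell algorithms generate the same points. For exact steps, the statements about the iterates in all three theorems therefore apply to the latter algorithm too.

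## 5. Conclusions

For functions with a Lipschitz Hessian satisfying the Polyak–Łojasiewicz inequality, and with the line searches considered here, the BFGS algorithm needs neither an isolated solution nor local convexity in order to converge superlinearly. What is lost is the freedom to start from any matrix in a fixed neighbourhood. Convergence is assured when the gradient is below a constant multiple of $1/\kappa(H_0)$, and no larger order is possible for this class.

Several matters are left open. The theorems assume exact arithmetic, and do not cover singular minima at which (1.3) fails, such as that of Powell's quartic in Broyden's tests. The failures are established for particular starting data, and not for an open set of them. The infinitely differentiable example uses worse conditioned matrices than the sharp one, and we do not know whether failure arbitrarily close to the solutions can occur for an analytic function satisfying (1.3).

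## References

Broyden, C. G. 1970 *J. Inst. Maths Applics* **6**, 222.

Broyden, C. G., Dennis, J. E. & Moré, J. J. 1973 *J. Inst. Maths Applics* **12**, 223.

Byrd, R. H. & Nocedal, J. 1989 *SIAM J. Numer. Anal.* **26**, 727.

Byrd, R. H., Nocedal, J. & Schnabel, R. B. 1994 *Math. Program.* **63**, 129.

Dai, Y.-H. 2002 *SIAM J. Optim.* **13**, 693.

Dai, Y.-H. 2013 *Math. Program.* **138**, 501.

Dennis, J. E. & Moré, J. J. 1974 *Maths Comput.* **28**, 549.

Ding, L., Jin, Q., Yang, J. & Zhou, B. 2026 arXiv:2608.16009.

Dixon, L. C. W. 1972 *Math. Program.* **2**, 383.

Jin, Q., Jiang, R. & Mokhtari, A. 2024 arXiv:2404.16731.

Mascarenhas, W. F. 2004 *Math. Program.* **99**, 49.

Mascarenhas, W. F. 2014 *Math. Program.* **147**, 253.

Polyak, B. T. 1963 *U.S.S.R. Comput. Math. Math. Phys.* **3**, 864.

Powell, M. J. D. 1976 *Nonlinear Programming, SIAM–AMS Proc.* **9**, 53.

Rebjock, Q. & Boumal, N. 2023 arXiv:2303.00096.

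Rodomanov, A. & Nesterov, Y. 2021 *J. Optim. Theory Appl.* **188**, 744.
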